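\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title[The price of fairness in drifting bandits]{The price of fairness in drifting bandits:\\ an instance-optimal regret formula and two phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bandit algorithm is meritocratically fair if, with high probability, it never favours an arm over another that is at least as good. We determine, up to logarithmic factors, what this costs in two kinds of drifting environment. When the gaps between consecutive arms stay within a constant factor of an arbitrary profile, we give a formula for the optimal regret per round. It bounds every fair algorithm from below, and one algorithm attains it without knowing the profile. When the $k$ arms move independently and cross freely, we find the optimal regret explicitly. For Brownian means of volatility $\rho$ there are three phases. Below $k=\rho^{-3/10}$, the optimal fair regret per round is $k\rho$, the same as without fairness. Between $\rho^{-3/10}$ and $\rho^{-2/5}$ it is $k^{13/3}\rho^2$. Above $\rho^{-2/5}$, every fair algorithm plays uniformly at random in almost all rounds, although the unconstrained regret per round still vanishes.
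\end{abstract}
\maketitle

\section{Introduction}

Bandit algorithms allocate loans, treatments and exposure. In such uses it matters how candidates are treated while the algorithm learns. Joseph, Kearns, Morgenstern and Roth \cite{JKMR} proposed that an arm should receive a higher probability than another only if its expected reward is strictly higher. With $k$ fixed arms, this requirement delays learning. It can force constant regret per round for about $k^3$ rounds, after which the average regret tends to zero.

When the means drift, the evidence for a preference expires and has to be gathered again. Shaarad and Dukkipati \cite{SD} initiated the study of this problem. For means that move by at most $\rho=T^{-\kappa}$ per round, they gave a fair algorithm with regret $\tilde O(k^{3/2}T^{1-\alpha/2})$, for suitable $\alpha<\kappa/2$. They did not prove a lower bound. This leaves two basic questions. How much does fairness cost in a given changing environment? When is it compatible with learning at all?

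Both answers come from one obstruction. Say that an algorithm \emph{cuts at $i$} if it favours the best $i$ arms over the rest. To justify this cut, it needs many recent samples of arm $i+1$. Fairness allows it to take them only by sampling all arms, or by cutting somewhere below $i$. So a cut cannot be used to renew itself. Each cut rests on an earlier and lower one, and the sequence goes back to an exploration of all arms. Between two such explorations the cut moves upwards like a ratchet. An optimal algorithm keeps sampling some arms that it knows to be inferior, in order to have cuts in reserve.

\subsection*{Contributions}
Theorem~\ref{thm:profile} gives the optimal fair regret for every stable profile of gaps, up to logarithmic factors in the regret and in the drift bound. The answer is the value of a minimum-ratio path problem on the cuts. The lower bound holds on each individual instance, even for an algorithm designed for that instance.

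Theorem~\ref{thm:random} treats arms that move independently over an interval and cross freely. Let $\tau_*$ be the time a mean needs to move by $1/k$. If $\tau_*\gg k^3$, the optimal fair regret per round is the cost of near ties at the top plus $k^{7/3}/\tau_*$. If $\tau_*\ll k^3$, fairness forces uniform play. The regret per round thus jumps from about $k^{-2/3}$ to a constant. This holds under the drift constraint of \cite{SD}, and also for Brownian bandits, which were introduced by Slivkins and Upfal \cite{SU}. For the latter it gives the three phases described in the abstract.

\section{Preliminaries}

There are $k\ge2$ arms and $T$ rounds. Rewards are independent and lie in $[0,1]$. Arm $i$ has mean $\mu_i^t$ in round $t$, and the array $\mu$ is fixed in advance. An algorithm draws the arm $i^t$ from a distribution $\pi^t$ that is a function of the earlier arms and rewards. We write
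\[
\Delta_i^t=\max_j\mu_j^t-\mu_i^t,\qquad r^t=\sum_i\pi_i^t\Delta_i^t,\qquad R(T)=\E\sum_{t=1}^Tr^t .
\]

Fix $\beta\in[\frac12,1]$. Let $\cH(\rho)$ be the class of environments with $|\mu_i^t-\mu_i^s|\le\rho|t-s|^\beta$ for all $i,s,t$. The model of \cite{SD} is the case $\beta=1$. A mean needs at least
\[
\tau_\rho(h)=(h/\rho)^{1/\beta}
\]
rounds to move by $h$. We abbreviate $\tau=\tau_\rho$ and $\tau_*=\tau(1/k)$. As in \cite{SD}, the drift constraint is known to the algorithm.

\begin{definition}[$\delta$-fairness \cite{JKMR}]
Round $t$ is \emph{fair} if $\pi_i^t>\pi_j^t$ implies $\mu_i^t>\mu_j^t$ for all $i,j$. An algorithm is \emph{$\delta$-fair on $\cH(\rho)$} if, in each environment of this class, all rounds are fair with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Profile]
An environment has \emph{profile} $d=(d_1,\dots,d_{k-1})\ge0$ if, after a fixed relabelling of the arms, $d_i/2\le\mu_i^t-\mu_{i+1}^t\le d_i$ for all $i$ and $t$. We put $\Delta_i=d_1+\dots+d_{i-1}$ and $G_m=\Delta_1+\dots+\Delta_m$.
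\end{definition}

\begin{definition}[Random environments]
In both of the following models the $k$ paths $t\mapsto\mu_i^t$ are independent, rewards are Bernoulli, and $R(T)$ includes the expectation over the paths.
\begin{enumerate}
\item[(G)] \emph{Generic drift.} Almost surely $\mu\in\cH(\rho/12)$. Each $\mu_i^t$ lies in $[\frac14,\frac34]$ and has a density there with values in $[1/a,a]$, for a known constant $a$. The dynamics are otherwise arbitrary. A \emph{fair algorithm} is one that is $\delta$-fair on $\cH(\rho)$.
\item[(B)] \emph{Brownian drift.} Let $(X_i^t)_{t\in\mathbb Z}$ be a stationary random walk on $\mathbb R/\mathbb Z$ with $N(0,\rho^2)$ steps, and let $\mu_i^t=\frac14+\operatorname{dist}(X_i^t,0)$. This is a Gaussian walk reflected in $[\frac14,\frac34]$. We set $\beta=\frac12$ and $a=2$. A \emph{fair algorithm} is one whose rounds are all fair with probability at least $1-\delta$, where the probability includes the paths.
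\end{enumerate}
\end{definition}

Throughout, $T\ge k^3$, $\delta\le T^{-2}$ and $L=\log(1/\delta)$. We assume that $T$ and $1/\rho$ exceed a suitable absolute constant. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $a$, and they are absolute in statements that do not involve (G).

\section{The \textsc{Fair-Plan} and \textsc{Fair-Ratchet} algorithms}

We first motivate the formula. Suppose that a cut at $m$ is available. Sampling each of the best $m$ arms about $d_i^{-2}$ times justifies a cut at $i<m$. This takes $m/d_i^2$ rounds and costs $G_m/d_i^2$. The new cut lasts for about $\tau(d_i)$ rounds, so the sampling must fit in that time.

\begin{definition}[Chains]
A \emph{chain from $m$} is a sequence $m=i_0>i_1>\dots>i_N\ge1$ with $N\ge1$. It is \emph{$\rho$-admissible} if $i_{j-1}\le d_{i_j}^2\tau_\rho(d_{i_j})$ for $j=1,\dots,N$. Define
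\[
\Gamma_m(d,\rho)=\min\frac{\sum_{j=1}^NG_{i_{j-1}}/d_{i_j}^2}{\sum_{j=1}^N\tau_\rho(d_{i_j})},
\qquad
\Phi(d,\rho)=\max_{1\le m\le k}\min\Big\{\frac{G_m}{m},\,\Gamma_m(d,\rho)\Big\}.
\]
The first minimum is over the $\rho$-admissible chains from $m$, and is $\infty$ if there are none.
\end{definition}

For each $m$, the formula compares the cost of playing the best $m$ arms equally with the cost of always maintaining a cut above $m$. Note that $\Phi$ is nondecreasing in $\rho$.

Both algorithms use the same primitive. A nonempty set $A\subseteq[k]$ is \emph{leading} at time $t$ if all its arms have strictly higher means than all arms outside it. To \emph{play $A$} is to draw an arm uniformly from $A$. This is fair if $A$ is leading. Put
\[
n(h)=\lceil10^4L/h^2\rceil,\qquad\theta(h)=\tfrac14\tau(h/32).
\]
A \emph{test of $A$ at scale $h\le1$} plays $A$ in $|A|n(h)$ rounds, which are fixed when the test begins. Its estimate $\hat\mu_i$ is the total reward from arm $i$ in these rounds, divided by $n(h)$ and truncated at $1$. The test \emph{separates} a nonempty set $A'\subsetneq A$ if $\min_{A'}\hat\mu_i-\max_{A\setminus A'}\hat\mu_i\ge h$.

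Let $B=\lceil2\log_2T\rceil\le CL$, and define $w_m$ by $w_m^2\theta(w_m)=4\cdot10^4LBm$. Then $w_m$ increases with $m$, and
\begin{equation}\label{eq:fit}
2Bm\,n(h)\le\theta(w_m)\le\theta(h)\qquad\text{if }w_m\le h\le1.
\end{equation}

\begin{algo}[\textsc{Fair-Plan}]\leavevmode
\begin{enumerate}[(1)]
\item \emph{Survey.} Start with $v=k$ and $A_k=[k]$. While $v>1$ and $w_v\le1$, test $A_v$ at scale $w_v$ in consecutive rounds and sort the estimates. Stop if no two consecutive estimates differ by at least $3w_v$. Otherwise take the lowest such gap. Let $A_{v'}$ be the set of the $v'$ arms above it, and let $h_{v'}$ be one third of its length. Record $\hat\Delta_i=\max_j\hat\mu_j-\hat\mu_i$ for $i\in A_v\setminus A_{v'}$, and continue with $v'$.

\item \emph{Plan.} Let $V$ be the set of sizes visited, let $v_*=\min V$, and put $\hat G_v=\sum_{i\in A_v\setminus A_{v_*}}\hat\Delta_i$. Divide $V\setminus\{v_*\}$ into classes $b=1,2,\dots$ according to the pair $(\lfloor\log_2v\rfloor,\lfloor\log_2\hat G_v\rfloor)$. Let $m_b$ be the least element of class $b$. Among the chains $m_b=i_0>\dots>i_N$ in $V$ with $h_{i_j}\ge w_{i_{j-1}}$ for all $j$, assign to \emph{worker $b$} one that minimizes
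\[
\hat\Gamma_b=\frac{\sum_j\hat G_{i_{j-1}}n(h_{i_j})}{\sum_j\theta(h_{i_j})}.
\]

\item \emph{Execution.} Worker $b$ runs its tests in the rounds congruent to $b$ modulo $B$. Initially all workers are idle, and an idle worker holds no set. At the start of a round, let $A_v$ be the smallest set held by a worker, or $A_k$ if there is none. If $v>v_*$ and the worker of the class of $v$ is idle, it starts a cycle from $A_v$. If no test uses the round, play $A_v$.

A \emph{cycle from $A_v$} follows the worker's chain. In step $j=1,\dots,N$, the worker tests $A_{i_{j-1}}$ at scale $h_{i_j}$, except that in step $1$ it tests $A_v$. If the test does not separate $A_{i_j}$, the whole algorithm restarts. Otherwise the worker now holds $A_{i_j}$ in place of its previous set, and waits $\lfloor\theta(h_{i_j})\rfloor$ rounds. After the last wait it becomes idle.
\end{enumerate}
\end{algo}

The plan is well defined. The step from $m_b$ to the next smaller element of $V$ is an eligible chain. Both coordinates of a class are monotone in $v$. For $v>v_*$ we have $T^{-1/2}\le w_v\le\hat G_v\le k$, because the survey test of $A_v$ was completed. Hence there are at most $2+\log_2(k^2\sqrt T)\le B$ classes.

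When arms cross, the useful gaps have to be found as they appear. The second algorithm does this. It also resolves near ties at the top by tests at finer and finer scales.

\begin{algo}[\textsc{Fair-Ratchet}]
Define $h_\ell$ for $\ell\in\mathbb Z$ by $\theta(h_\ell)=2^\ell$, so that $h_{\ell+1}=2^\beta h_\ell$. Let $\ell_1$ be the largest $\ell$ with $h_\ell\le1/(16ak)$, and $\ell_0$ the smallest $\ell$ with $2^\ell h_\ell^2\ge L$. If $kn(h_{\ell_1})>2^{\ell_1}$, play $[k]$ throughout. Otherwise $0\le\ell_0\le\ell_1$. For each level $\ell\in[\ell_0,\ell_1]$, divide the rounds into consecutive \emph{blocks} of length $2^\ell$. The blocks of level $\ell_1$ are called \emph{epochs}.
\begin{enumerate}[(1)]
\item Each block of level $\ell$ runs one test at scale $h_\ell$. An epoch tests its \emph{pool}. Any other block tests the \emph{shortlist} of the block one level above that contains it.
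\item The shortlist of a block is the smallest set that its test separates, or the tested set if there is none.
\item The first pool is $[k]$. Each later pool is the largest set of at most $M=\lceil k^{2/3}\rceil$ arms separated by the test of the previous epoch, or $[k]$ if there is none.
\item Each round goes to the unfinished test of highest level among the blocks containing it. If all these tests are finished, play the shortlist of level $\ell_0$. A test is dropped if its block ends first.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:fair}
Both algorithms are $(\delta/2)$-fair on $\cH(\rho)$.
\end{theorem}

\begin{theorem}\label{thm:profile}
Let $d$ be any profile.
\begin{enumerate}[(i)]
\item In every environment in $\cH(\rho)$ with profile $d$, \textsc{Fair-Plan} has
\[
R(T)\le CL\,T\,\Phi(d,CL^2\rho)+CL^2k\,(k/\rho^2)^{1/(2\beta+1)}+1 .
\]
\item In every Bernoulli environment in $\cH(\rho/2)$ with profile $d$ and means in $[\frac14,\frac34]$, every algorithm that is $\delta$-fair on $\cH(\rho)$ has
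\[
R(T)\ge\tfrac18\,T\,\Phi(d,c\rho/L).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:random}
Consider model (G) or (B), and put
\[
\Psi=k\rho^{2/(2\beta+1)}+\frac{k^{7/3}}{\tau_*}.
\]
\begin{enumerate}[(i)]
\item If $\tau_*\ge CL^2k^3$, then \textsc{Fair-Ratchet} is fair and has $R(T)\le CL^3\,T\Psi+CL^2k^3$. In model (B) it is run with $C\rho\sqrt L$ in place of $\rho$.
\item If $\tau_*\ge k^3$, every fair algorithm has $R(T)\ge cL^{-6}\,T\Psi$.
\item If $k\ge CL^4$ and $1\le\tau_*\le cL^{-6}k^3$, then for every fair algorithm and every $t$, the distribution $\pi^t$ is uniform on all $k$ arms with probability at least $1-Ck^{-1/2}$.
\end{enumerate}
\end{theorem}

Comparison with the unconstrained baseline in Lemma~\ref{lem:base} gives the price of fairness in model (B). Here $\tau_*=(k\rho)^{-2}$, and uniform play has regret $\frac14-\frac1{2(k+1)}$ per round.

\begin{corollary}\label{cor:phases}
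In model (B), fix $0<\gamma<\frac12$ and $\zeta\ge3$. Let $k=\lceil\rho^{-\gamma}\rceil$, $T=\lceil\rho^{-\zeta}\rceil$ and $\delta=T^{-2}$. As $\rho\to0$, the infimum of $R(T)/T$ over all algorithms is $\rho^{1-\gamma+o(1)}$. The infimum over fair algorithms is
\[
\begin{cases}
\rho^{\,1-\gamma+o(1)}&\text{if }\gamma\le3/10,\\
\rho^{\,2-13\gamma/3+o(1)}&\text{if }3/10\le\gamma<2/5,\\
\frac14+o(1)&\text{if }\gamma>2/5.
\end{cases}
\]
\end{corollary}

\section{Discussion}

\subsection{On exploration}
Take evenly spaced arms, $d_i=d=1/(2k)$, and suppose that $k\le d^2\tau(d)$, so that all chains are admissible. The cheapest chain from $m$ with $N$ steps is $m,N,N-1,\dots,1$. Since $G_m$ is of order $m^2/k$, its ratio is of order
\[
\frac{k\,(m^2+N^3)}{N\tau_*}.
\]
The best $N$ is of order $m^{2/3}$, and so $\Phi$ is of order $k^{7/3}/\tau_*$. This explains the pool size in \textsc{Fair-Ratchet}.

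The algorithm of \cite{SD} monitors excluded arms by exploring all arms uniformly. That corresponds to chains of one step, whose ratio here is $k^3/\tau_*$. Exploration of all arms is indeed unavoidable, but it can be made $k^{2/3}$ times less frequent.

\subsection{On the collapse}
In the same example, if $k>d^2\tau(d)$, no chain from $k$ is admissible and $\Phi=G_k/k\ge\frac18$. Thus $\Phi$ is discontinuous in $\rho$, which is why Theorem~\ref{thm:profile} has logarithms inside its argument. Theorem~\ref{thm:random} shows that the jump persists for randomly placed, moving arms. For $\beta=1$, the optimal regret per round in model (G) is $k\rho^{2/3}+k^{10/3}\rho$ up to logarithms, until $k$ reaches about $\rho^{-1/4}$. There it jumps from about $\rho^{1/6}$ to a constant.

\subsection{On the assumptions}
The lower bounds keep the means away from $0$ and $1$, so that the noise does not degenerate. In Theorem~\ref{thm:profile}(ii) and in model (G), the algorithm must guard against a drift that exceeds the actual one by a constant factor. Model (B) has no such margin. There the algorithm knows the exact law of the environment and has to be fair only under that law.

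\section{Proofs for Theorems \ref{thm:fair}, \ref{thm:profile} and \ref{thm:random}}

The lemmas of this section are proved in the Appendix.

\subsection{Proof of Theorem \ref{thm:fair}}

\begin{lemma}\label{lem:test}
Let $\mu\in\cH(\rho)$. With probability at least $1-\delta/2$, the following holds for every completed test, of a set $A$ at a scale $h$, and every interval $J$ of diameter at most $4\theta(h)$ that contains its rounds.
\begin{enumerate}[(a)]
\item $|\hat\mu_i-\mu_i^t|\le h/16$ for all $i\in A$ and $t\in J$.
\item If $A$ is leading at some time in $J$, every set that the test separates is leading throughout $J$.
\end{enumerate}
\end{lemma}

By (a), the gaps between consecutive sorted estimates are within $h/8$ of the corresponding gaps between the sorted means of $A$. On the event of the lemma, we show by induction on time that every set played is leading.

Consider \textsc{Fair-Plan}. By \eqref{eq:fit}, the survey test of $A_v$ and the following survey test each last at most $\theta(w_v)$ rounds. So (b) shows that the new set is leading throughout its own test.

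In the execution, suppose that a worker's test separates the planned set $A_v$. The first test of worker $b$ involves at most $2m_b$ arms, so \eqref{eq:fit} applies to every step, and the test spans at most $\theta(h_v)$ rounds. By (b), $A_v$ is leading for $4\theta(h_v)$ rounds from the start of that test. All uses of $A_v$ that rely on this test end within three further periods: the wait, the same worker's next test, and a first test that another worker begins while $A_v$ is held. Each period has at most $\theta(h_v)$ rounds, by \eqref{eq:fit} and $h_v\ge w_v$.

In \textsc{Fair-Ratchet}, a pool other than $[k]$ was separated in the previous epoch, so by (b) it is leading throughout its own epoch. Descending through the levels, (b) shows that each shortlist is leading throughout its block. \qed

\subsection{Proof of Theorem \ref{thm:profile}}

\subsubsection{Accuracy of the survey}
We work on the event of Lemma~\ref{lem:test}. Its complement contributes at most $1$ to the regret. Since $A_v$ is leading, $A_v=\{1,\dots,v\}$. For $v\in V\setminus\{k\}$, the measured gap $3h_v$ is within $h_v/8$ of a number in $[d_v/2,d_v]$. Hence
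\[
d_v/7\le h_v\le8d_v/23.
\]
A later test at scale $h_v$ measures this gap as at least $d_v/2-h_v/8\ge h_v$, so the algorithm never restarts. In the same way, $\Delta_i/3\le\hat\Delta_i\le2\Delta_i$ for $i>v_*$. Therefore
\begin{equation}\label{eq:G}
\hat G_v\le2G_v,\qquad\frac{G_v}{v}\le\frac{G_{v_*}}{v_*}+\frac{3\hat G_v}{v}.
\end{equation}

Let $\rho^+=\rho\,(C_1L^2)^\beta$, so that $\tau_{\rho^+}=\tau/(C_1L^2)$, and let $\Phi^+=\Phi(d,\rho^+)$. Suppose that $v\in V$ and that the step from $v$ to $i<v$ is $\rho^+$-admissible. For a large enough constant $C_1$, this implies $d_i\ge7w_v$, and in particular $w_v\le1$. At every $v'\in V$ with $i<v'\le v$, the survey then measures the $i$th gap as at least $d_i/2-w_{v'}/8\ge3w_{v'}$. It can neither stop at $v'$ nor skip $i$. Thus $i\in V$ and $h_i\ge w_v$.

This has two consequences. First, there is no $\rho^+$-admissible chain from $v_*$, so $G_{v_*}/v_*\le\Phi^+$. Second, every $\rho^+$-admissible chain from $m_b$ is eligible in the plan. Since $n(h_i)\le CL/d_i^2$ and $\theta(h_i)\ge c\tau(d_i)$, we get $\hat\Gamma_b\le(C/L)\,\Gamma_{m_b}(d,\rho^+)$. The chain of one step to the next element of $V$ gives $\hat\Gamma_b\le G_{m_b}/(Bm_b)$, by \eqref{eq:fit} and \eqref{eq:G}. Together,
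\begin{equation}\label{eq:plan}
B\hat\Gamma_b\le C\Phi^+.
\end{equation}

\subsubsection{The upper bound}
By \eqref{eq:G}, playing $A_v$ costs at most $\Phi^+$ plus an \emph{excess} of $3\hat G_v/v$. We charge all excess after the survey to cycles. The test in step $j$ of a cycle has total excess at most $6\hat G_{i_{j-1}}n(h_{i_j})$.

Now take a round that belongs to no test and plays $A_v$, with $v$ in class $b$. Worker $b$ is not idle. It holds no set, because any set it holds is smaller than $m_b\le v$. So its first test is under way. That test spans at most $2Bm_bn(h_{i_1})$ rounds, and each round of the kind considered has excess at most $6\hat G_{m_b}/m_b$.

A cycle of worker $b$ is therefore charged at most
\[
18B\sum_j\hat G_{i_{j-1}}n(h_{i_j})=18B\,\hat\Gamma_b\sum_j\theta(h_{i_j}).
\]
A completed cycle lasts at least $\frac12\sum_j\theta(h_{i_j})$ rounds. By \eqref{eq:plan}, the completed cycles of each worker are charged at most $CT\Phi^+$ in total, and there are at most $B$ workers.

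The survey and the unfinished cycles contain at most $(B+1)k$ tests. Each spans at most $\theta(w_k)\le CL(k/\rho^2)^{1/(2\beta+1)}$ rounds, and each round costs at most $1$. This proves (i).

\subsubsection{Necessity of recent samples}

\begin{lemma}\label{lem:change}
Let $\mu,\mu'$ be Bernoulli environments with means in $[\frac14,\frac34]$. Suppose that before round $t$ they differ only for arm $j$, only in a set $I\subseteq[t-1]$ of rounds, and by at most $D$. Let $E$ be an event determined by the history before round $t$, on which $\sum_{s\in I}\pi_j^s\le D^{-2}$. Then $\PP_\mu(E)\le C\,\PP_{\mu'}(E)^{7/8}$.
\end{lemma}

Let $I(t,g)=\{s\ge1:t-4\tau(g)<s<t\}$.

\begin{lemma}\label{lem:cert}
Let the algorithm be $\delta$-fair on $\cH(\rho)$, and let $\mu\in\cH(\rho/2)$ be Bernoulli with means in $[\frac14,\frac34]$. Fix $g_1,\dots,g_k>0$. With probability at least $1-CT^{-5/12}\ge\frac12$, all rounds are fair, and for all $i,j,t$,
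\[
\pi_i^t>\pi_j^t\ \text{ and }\ \mu_i^t\le\mu_j^t+g_j\quad\Longrightarrow\quad\sum_{s\in I(t,g_j)}\pi_j^s>g_j^{-2}.
\]
\end{lemma}

We also use a \emph{covering principle}. If each round of a set $S$ is the last round of an interval on which $r^s$ averages at least $\lambda$, then $\sum_sr^s\ge\lambda|S|$. To see this, remove the interval of the last round of $S$, and repeat.

\subsubsection{The lower bound}
Work on the event of Lemma~\ref{lem:cert}, with $g_{i+1}=d_i$ whenever $d_i>0$. Put $q_v^t=\pi_v^t-\pi_{v+1}^t$, where $\pi_{k+1}^t=0$. Fairness gives $q_v^t\ge0$, with equality if $v<k$ and $d_v=0$. Also
\[
\sum_vv\,q_v^t=1,\qquad r^t\ge\frac12\sum_vq_v^tG_v .
\]

Suppose that $q_i^t>0$ with $i<k$, and let $I=I(t,d_i)$. Then
\[
\sum_{s\in I}\sum_{v>i}q_v^s=\sum_{s\in I}\pi_{i+1}^s>d_i^{-2}.
\]
In particular $T^{-1/2}\le d_i\le G_v\le k$ for $v>i$. So the pair $(\lfloor\log_2v\rfloor,\lfloor\log_2G_v\rfloor)$ divides these $v$ into at most $B$ classes. One class contributes at least $1/(Bd_i^2)$ to the double sum. Let $i'$ be its largest member for which $q_{i'}^{t'}>0$ at some $t'\in I$. Then
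\begin{equation}\label{eq:step}
\sum_{s\in I}\ \sum_{i<v\le i'}q_v^sG_v\ge\frac{G_{i'}}{2Bd_i^2},
\qquad
\frac{i'}{2Bd_i^2}\le\sum_{s\in I}\sum_vv\,q_v^s\le4\tau(d_i).
\end{equation}
Put $\rho^-=\rho/(8B)^\beta\ge c\rho/L$, so that $\tau_{\rho^-}=8B\tau$. The second part of \eqref{eq:step} says that the step from $i'$ to $i$ is $\rho^-$-admissible.

Fix $m$ and a round $t$. If $q_i^t=0$ for all $i<m$, then $r^t\ge G_m/(2m)$, because $G_v/v$ is nondecreasing. Otherwise start from some $i<m$ with $q_i^t>0$, and repeat the passage from $(i,t)$ to $(i',t')$ until the index is at least $m$. Replace this last index by $m$. In reverse order, the indices form a $\rho^-$-admissible chain $m=i_0>\dots>i_N=i$.

The windows $I$ that were used are nonempty, and together with $t$ they form an interval $J$ ending at $t$. Hence $|J|\le8\sum_j\tau(d_{i_j})$. The windows may overlap, but the ranges of $v$ in the first part of \eqref{eq:step} are disjoint. So
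\[
\sum_{s\in J}r^s\ge\frac1{4B}\sum_j\frac{G_{i_{j-1}}}{d_{i_j}^2}\ge2\,\Gamma_m(d,\rho^-)\sum_j\tau(d_{i_j})\ge\frac14\,\Gamma_m(d,\rho^-)\,|J|.
\]
The covering principle gives $\sum_tr^t\ge\frac T4\min\{G_m/m,\Gamma_m(d,\rho^-)\}$. Maximizing over $m$ and taking expectations proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:random}}

\subsubsection{Spread of the means}
Put $K=\lceil4L\rceil$ and $\eta=C_2L/k$, where $C_2$ is a sufficiently large constant.

\begin{lemma}\label{lem:spread}
With probability at least $1-T^{-2}$, the following holds in every round.
\begin{enumerate}[(a)]
\item Every open subinterval of $[\frac14,\frac34]$ of length $\eta$ contains a mean.
\item No interval of length $K/(8ak)$ contains $K+1$ means.
\end{enumerate}
\end{lemma}

\subsubsection{The upper bound}
First consider (G). We have $h_{\ell_1}\ge1/(32ak)$, so $n(h_{\ell_1})\le CLk^2$ and $2^{\ell_1}\ge c\tau_*$. Thus $kn(h_{\ell_1})\le2^{\ell_1}$ once $\tau_*\ge CLk^3$. We work on the events of Lemmas~\ref{lem:test} and~\ref{lem:spread}, whose complements contribute at most $1$.

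\emph{Tests of pools.} Any $K$ consecutive gaps between sorted means include one of length at least $2h_{\ell_1}$. If this gap lies inside the pool, the test separates the arms above it. So when $M>K$, the pool $[k]$ is followed by a proper pool of at least $M-K$ arms. A proper pool of more than $K$ arms is followed by a proper pool with at most $K$ fewer arms. Epochs with pool $[k]$ are therefore at least $M/K$ epochs apart, which is trivially true for $M\le K$ as well.

A test of $[k]$ costs at most $kn(h_{\ell_1})\le CLk^3$. Any other pool is leading and has at most $M$ arms, each with $\Delta_i^t\le M\eta$. Its test costs at most $M^2\eta\,n(h_{\ell_1})\le CL^2k^{7/3}$. The tests of pools thus cost at most
\begin{equation}\label{eq:pools}
CL^2k^{7/3}\,T/\tau_*+CL^2k^3.
\end{equation}

\emph{Other rounds.} Let $J$ be a block of level $\ell$. Let $m_J$ be the largest $m$ such that, in the first round of $J$, the top $m-1$ gaps between sorted means are all at most $2h_\ell$. Put $Y_J=h_\ell\,m_J(m_J-1)$.

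The shortlist $S$ of $J$ is leading, and its consecutive estimates differ by less than $h_\ell$. So its consecutive means differ by at most $2h_\ell$ throughout $J$. Hence $|S|\le m_J$, and $\sum_{i\in S}\Delta_i^t\le Y_J$ for all $t\in J$.

To bound $\E Y_J$, choose the top $m-1$ arms in order and condition on the means of the others. If $m_J\ge m$, each chosen mean, going upwards from the largest of the others, lies within $2h_\ell$ above the previous one. Therefore $\PP(m_J\ge m)\le(2akh_\ell)^{m-1}$. As $2akh_\ell\le\frac18$, we obtain $\E Y_J\le Ckh_\ell^2$.

A test of level $\ell<\ell_1$ costs at most $n(h_\ell)Y_J$, where $J$ is the block above it. The expectation of this is at most $CkL$. Only $CL$ levels are ever reached, since a test at a scale below $T^{-1/2}$ cannot finish. A round that plays a shortlist of level $\ell_0$ costs at most the $Y_J$ of its block. The expected total is at most
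\begin{equation}\label{eq:refine}
CkL\big(T2^{-\ell_0}+L\big)+CkTh_{\ell_0}^2\le CkT(\rho L^\beta)^{2/(2\beta+1)}+CkL^2.
\end{equation}

Adding \eqref{eq:pools} and \eqref{eq:refine} proves (i) for (G). In model (B), Gaussian tail bounds give $\mu\in\cH(C\rho\sqrt L)$ with probability at least $1-\delta/2$. Fairness follows from Theorem~\ref{thm:fair}. The regret analysis used only the drift bound, independence and the density bounds. It therefore applies with $C\rho\sqrt L$ in place of $\rho$, which divides $\tau_*$ by $CL$. This proves (i).

\subsubsection{Witnesses for a cut}
Let $p^t=\min_i\pi_i^t$. The height of the lowest cut in round $t$ is
\[
x^t=\min\{\mu_i^t:\pi_i^t>p^t\},
\]
with $x^t=\infty$ if $\pi^t$ is uniform. Put $u=k^{-3/2}$.

\begin{lemma}\label{lem:witness}
Let $k\ge CL^4$ and $\tau_*\ge1$. There are numbers $1\le W\le CL^2\tau_*$ and $\nu\ge ck^2/L^3$ such that, for every fair algorithm, the following holds with probability at least $1-Ck^{-1/2}$. All rounds are fair, the conclusions of Lemma~\ref{lem:spread} hold, and every round $t$ with $x^t\le\frac34-u$ has a \emph{witness}. This is an arm $j$ such that, for $I_t=\{s\ge1:t-W\le s<t\}$,
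\[
\mu_j^s\le\max\{x^t-\eta,\tfrac12\}\ \text{ for all }s\in I_t,\qquad\sum_{s\in I_t}\pi_j^s>\nu .
\]
\end{lemma}

\subsubsection{The ratchet and the collapse}
Assume $k\ge CL^4$, so that $\eta$ is small, and work on the event of Lemma~\ref{lem:witness}. Let $8\eta\le g\le\frac14$. In each round, the interval $(\frac34-g,\frac34-\frac g2)$ contains at least $3g/(8\eta)$ means. Each is at least $g/2-\eta\ge3g/8$ below the best mean. By fairness, their arms have at least the probability of any lower arm. Hence
\begin{equation}\label{eq:depth}
r^s\ge\frac{g^2}{8\eta}\,\pi_j^s\qquad\text{if }\mu_j^s\le\tfrac34-g\ \text{ or }\ \pi_j^s=p^s.
\end{equation}

Take a round $t_0$ with $x^{t_0}\le\frac34-u$ and go back in time as follows. Given $t_l$, let $j$ be its witness. Stop if $x^{t_l}-\eta\le\frac12$, or if $\pi_j^s=p^s$ for all $s\in I_{t_l}$. Otherwise choose $t_{l+1}\in I_{t_l}$ with $\pi_j^{t_{l+1}}>p^{t_{l+1}}$. Then
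\[
x^{t_{l+1}}\le\mu_j^{t_{l+1}}\le x^{t_l}-\eta .
\]
So $t_{l+1}$ also has a witness, we have $x^{t_l}\le\frac34-l\eta$, and the process stops. In its last window $I$, inequality \eqref{eq:depth} with $g=\frac14$ gives
\begin{equation}\label{eq:last}
\sum_{s\in I}r^s\ge\frac{\nu}{128\eta}.
\end{equation}

The left side of \eqref{eq:last} is at most $W\le CL^2\tau_*$, and the right side is at least $ck^3/L^4$. Under the hypothesis of (iii) this is impossible, so no round has $x^t\le\frac34-u$. Then $\pi^t$ is uniform unless $\max_i\mu_i^t>\frac34-u$, which has probability at most $aku=ak^{-1/2}$. This proves (iii).

For (ii), put $N=\lceil\eta^{-2/3}\rceil$, so that $8\eta\le N\eta\le\frac14$. By \eqref{eq:depth} with $g=N\eta$, and by \eqref{eq:last} for the last window, each window $I_{t_l}$ with $l\ge N$ carries regret at least $c\nu\eta^{-1/3}$. Let $J$ be the interval formed by $t_0$ and all the windows. We claim that $r^s$ averages at least $c\nu\eta^{-1/3}/W$ on $J$.

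If $|J|\le4NW$, this follows from \eqref{eq:last}. Otherwise the windows with $l\ge N$ cover at least half of $J$. A minimal subfamily with the same union has at least $|J|/(2W)$ members and covers no round more than twice. The claim follows again.

The average is therefore at least $\lambda=ck^{7/3}/(L^6\tau_*)$. A round of uniform play has $r^t\ge1/(128\eta k)\ge\lambda$, by \eqref{eq:depth} and $\tau_*\ge k^3$. The covering principle now applies to the set of all rounds with $\max_i\mu_i^t\le\frac34-u$. Taking expectations,
\begin{equation}\label{eq:ratchet}
R(T)\ge(1-Ck^{-1/2})\,\lambda T\ge cL^{-6}\,T\,k^{7/3}/\tau_* .
\end{equation}

\subsubsection{Near ties}
Put $w=\rho^{1/(2\beta+1)}$, so that $\tau(w)=w^{-2}$. The condition $\tau_*\ge k^3$ implies $w\le1/k$, and hence $\tau_*\ge w^{-2}$. It remains to prove
\begin{equation}\label{eq:ties}
R(T)\ge cTkw^2.
\end{equation}
Indeed, for $k\ge CL^4$, part (ii) follows from \eqref{eq:ratchet} and \eqref{eq:ties}. For smaller $k$ we have $k^{7/3}/\tau_*\le CL^6kw^2$, and \eqref{eq:ties} alone suffices.

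In model (G), let $\epsilon=1/(4ak)$. Choose $g=cw$ so that $g\le\epsilon$ and $4\tau(g)\le g^{-2}$. Condition on the paths and apply Lemma~\ref{lem:cert} with all $g_j=g$. Since $|I(t,g)|\le g^{-2}$, on its event any two arms within $g$ of each other have equal probabilities. So $r^t\ge g/4$ whenever the top gap lies in $[g/2,g]$.

This happens if one mean exceeds $\frac34-\epsilon$, a second lies between $g/2$ and $g$ below it, and all others are below $\frac34-2\epsilon$. The probability of that configuration is at least
\[
k(k-1)\cdot\frac\epsilon a\cdot\frac g{2a}\cdot(1-2ak\epsilon)\ge ckg .
\]
This proves \eqref{eq:ties} for (G). For (B), it is the first half of the following lemma, which completes the proof of Theorem~\ref{thm:random}. \qed

\begin{lemma}\label{lem:base}
In model (B) with $k\le\rho^{-1/2}$, every algorithm has $R(T)\ge cTk\rho$. Some algorithm, not required to be fair, has $R(T)\le CLTk\rho+CL^2k$.
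\end{lemma}

\section{Related work}

The fairness notion comes from Joseph et al.\ \cite{JKMR}. So does the idea of playing uniformly on the arms chained to the best one, which our shortlists use. Their $\Omega(k^3)$ lower bound uses nearly evenly spaced arms and a prior under which neighbours may be tied. The threshold $\tau_*\approx k^3$ in Theorem~\ref{thm:random} is its counterpart under drift. Fair linear and contextual bandits are studied in \cite{JKMNR,ZW}, and \cite{JKMNR} includes gap-dependent bounds for stationary linear problems.

The closest work is that of Shaarad and Dukkipati \cite{SD}. They posed the problem and observed that excluded arms must be revisited. To our knowledge, the dependence of each cut on a lower one, the formula $\Phi$ and the rate $k^{7/3}/\tau_*$ are new.

Without fairness, worst-case rates under drift are known \cite{BGZ,Sl,KG,Suk}. Krishnamurthy and Gopalan \cite{KG} give an instance-dependent upper bound for two arms. Their algorithm suspends an arm for as long as a measured gap cannot have closed, and our waiting periods use the same idea. The nested tests in \textsc{Fair-Ratchet} are a form of successive elimination \cite{EMM}. Lemmas~\ref{lem:change} and~\ref{lem:cert} adapt the change of measure of Lai and Robbins \cite{LR}, localized in time as in Garivier and Moulines \cite{GM}.

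Brownian bandits, an unconstrained upper bound of order $k\rho$ up to logarithms, and lower bounds through near ties go back to Slivkins and Upfal \cite{SU}. Lemma~\ref{lem:base} only supplies the baseline for our version of their model.

Other notions of fairness include minimum pulling rates \cite{PGNN}, exposure proportional to merit \cite{WBSJ,SJG}, and welfare across rounds \cite{SDR}. Their regret bounds concern different constraints or objectives.

\section{Conclusion}

Under drift, a fair algorithm can justify a preference only by spending an earlier and less selective one. Up to logarithmic factors, this determines the optimal regret for every stable profile of gaps. For independently moving arms it produces a range where fairness is polynomially costly, followed by a collapse to uniform play.

We have not determined the logarithmic factors, and our lower bounds assume $\delta\le T^{-2}$. We also use different algorithms for stable profiles and for random environments. How well a single fair algorithm can compete on all environments whose profiles change arbitrarily remains open.

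\appendix
\section{Proofs of Lemmas \ref{lem:test}--\ref{lem:base}}

\subsection{Proof of Lemma \ref{lem:test}}
Condition on the history before the first round of a test. If the test is later interrupted, complete it with independent fictitious draws. The total reward from arm $i$ is then a sum of independent variables in $[0,1]$. Its expectation is $n(h)\bar\mu_i\le n(h)$, where $\bar\mu_i$ is the average of $\mu_i^s$ over the rounds of the test. Bernstein's inequality gives
\[
\PP\big(|\hat\mu_i-\bar\mu_i|>h/32\big)\le2\exp\big(-n(h)h^2/3072\big)\le2\delta^3.
\]
A union bound over the $kT\le1/\delta$ arms and first rounds gives failure probability at most $\delta/2$. Within $J$, each mean varies by at most $h/32$. This proves (a).

For (b), take a time in $J$ at which $A$ is leading. By (a), a separated set $A'$ is then at least $7h/8$ above all arms of the nonempty set $A\setminus A'$. It is therefore at least that far above all arms outside $A$. This margin shrinks by at most $h/16$ within $J$. \qed

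\subsection{Proof of Lemma \ref{lem:change}}
Write the likelihood ratio $d\PP_\mu/d\PP_{\mu'}$ of the history before round $t$ as $Z=\prod_{s\in I}Z_s$. If $i^s\ne j$, then $Z_s=1$. If $i^s=j$, then $Z_s$ has conditional mean $1$ under $\mu'$, and $|Z_s-1|\le\min\{4D,2\}$. Expanding the eighth power gives
\[
\E_{\mu'}[Z_s^8\mid\text{history before }s]\le1+C\pi_j^sD^2.
\]
Hence $\E_{\mu'}\big[Z^8\exp(-CD^2\sum_{s\in I}\pi_j^s)\big]\le1$, and so $\E_{\mu'}[Z^8\mathbf 1_E]\le e^C$. Now apply H\"older's inequality to $\PP_\mu(E)=\E_{\mu'}[Z\mathbf 1_E]$. \qed

\subsection{Proof of Lemma \ref{lem:cert}}
Fix $j$ and $t$, and let $E$ be the event that the implication fails for some $i$. Obtain $\mu'$ from $\mu$ by changing the mean of arm $j$ in round $s$ to
\[
\min\Big\{\tfrac34,\ \mu_j^s+\big(g_j-\tfrac\rho2|t-s|^\beta\big)_+\Big\}.
\]
Then $\mu'\in\cH(\rho)$. Before round $t$ it differs from $\mu$ only in $I(t,g_j)$, and by at most $g_j$. On $E$, round $t$ is unfair for $\mu'$. Thus $\PP_{\mu'}(E)\le\delta$, and Lemma~\ref{lem:change} gives $\PP_\mu(E)\le CT^{-7/4}$. Sum over the $kT\le T^{4/3}$ pairs $(j,t)$, and add $\delta$ for the fairness of all rounds. \qed

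\subsection{Proof of Lemma \ref{lem:spread}}
Lay a grid of cells of length $\eta/3$ on $[\frac14,\frac34]$. There are at most $k$ cells, and every open subinterval of length $\eta$ contains one. A given cell contains no mean in a given round with probability at most $\exp(-k\eta/(3a))$. A union bound gives (a) when $C_2$ is large.

For (b), choose the round, the lowest of the $K+1$ arms, and the other $K$. The failure probability is at most
\[
Tk\binom kK\Big(\frac K{8k}\Big)^K\le Tk\,(e/8)^K\le T^{-3}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:witness}}
\emph{Model (G).} Take $W=4\tau(3\eta)$ and $\nu=(3\eta)^{-2}$. Condition on the paths and apply Lemma~\ref{lem:cert} with all $g_j=3\eta$. Since $\mu\in\cH(\rho/12)$, a mean moves by at most $\eta$ in $W$ rounds.

If $x^t\ge\frac14+3\eta$, Lemma~\ref{lem:spread} gives an arm $j$ with $\mu_j^t\in(x^t-3\eta,x^t-2\eta)$. It has $\pi_j^t=p^t$ by the definition of $x^t$, and it stays below $x^t-\eta$ on $I_t$. If $x^t<\frac14+3\eta$, take any $j$ with $\pi_j^t=p^t$. Fairness gives $\mu_j^t<x^t$, so this arm stays below $\frac14+4\eta\le\frac12$. In both cases $x^t\le\mu_j^t+3\eta$. Lemma~\ref{lem:cert}, with $i$ the arm attaining $x^t$, shows that $j$ is a witness.

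\emph{Model (B).} Take $W=\lceil(\eta/\rho)^2\rceil$, $D=C_3\eta\sqrt L$ and $\nu=D^{-2}$. Since $\rho\le1/k\le\eta$, we have $\eta^2\le\rho^2W\le2\eta^2$. For large constants $C_2$ and $C_3$, the following hold for all $t\in[T]$ with probability at least $1-T^{-4}$.
\begin{enumerate}
\item[(P1)] During $[t-W,t]$, every mean stays within $D/2$ of its value at $t-W$.
\item[(P2)] Every open subinterval of $[\frac14,\frac34]$ of length $\eta$ contains the mean of some fixed arm throughout $[t-W,t]$.
\end{enumerate}
Property (P1) follows from the Gaussian maximal inequality. For (P2), use the grid in the previous proof. An arm starts in the middle third of a given cell with probability $2\eta/9$. Because $\rho^2W\le2\eta^2$, it then stays within $\eta/9$ of its start with probability at least an absolute constant. So all arms fail with probability at most $e^{-c\eta k}$, and a union bound applies.

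Fix $j$ and $t$, and let $F_{j,t}$ be the event that
\[
\pi_j^t=p^t,\qquad x^t\le\min\{\tfrac34-u,\ \mu_j^{t-W}+3\eta\},\qquad\sum_{s\in I_t}\pi_j^s\le\nu .
\]
Obtain $\tilde\mu$ from $\mu$ by independently resampling the steps of arm $j$ after time $t-W$. Then $\tilde\mu$ has the same law as $\mu$. Let
\[
E=F_{j,t}\cap\{\tilde\mu_j^t\ge x^t\}\cap\Big\{\max_{s\le t}|\tilde\mu_j^s-\mu_j^s|\le D\Big\}.
\]
For fixed $(\mu,\tilde\mu)$, this is an event of the history before round $t$. On it, the arm attaining $x^t$ is not $j$, so round $t$ is unfair for $\tilde\mu$. Let $\PP$ be the joint law when the algorithm runs in $\mu$. Lemma~\ref{lem:change} and Jensen's inequality give
\[
\PP(E)\le C\,\E\big[\PP_{\tilde\mu}(\text{some round is unfair})^{7/8}\big]\le C\delta^{7/8}.
\]

The resampled steps are independent of the original walks and of the history. Given the latter two, $\tilde\mu_j^t$ has density at least $c/\eta$ at each point of $[\frac14,\frac34]$ within $4\eta$ of $\mu_j^{t-W}$. On $F_{j,t}$, the interval $[x^t,\frac34]$ contains a subinterval of length $u\le\eta$ consisting of such points. Using (P1) for both $\mu$ and $\tilde\mu$, we get
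\[
\PP(E)\ge c\,(u/\eta)\,\PP(F_{j,t})-2T^{-4}.
\]
Thus $\PP(F_{j,t})\le CLk^{1/2}T^{-7/4}$. Since $T\ge k^3$ and $k\ge L^4$, the union of all these events has probability at most $CLk^{3/2}T^{-3/4}\le Ck^{-1/2}$.

Suppose now that none of them occurs, that (P1) and (P2) hold, and that all rounds are fair. Let $x^t\le\frac34-u$. If $x^t\ge\frac14+3\eta$, take an arm $j$ that stays in $(x^t-3\eta,x^t-2\eta)$ throughout $[t-W,t]$. Otherwise take any $j$ with $\pi_j^t=p^t$. By fairness and (P1), that arm stays below $\frac14+3\eta+D\le\frac12$. In both cases the first two conditions of $F_{j,t}$ hold. So the third fails, and $j$ is a witness. \qed

\subsection{Proof of Lemma \ref{lem:base}}
For the lower bound, fix $t$. Let $W=\lceil c_0/\rho\rceil$ for a small constant $c_0$, and let $g=\rho\sqrt W$. Then $c_0\rho\le g^2\le2\rho$. The best two means at time $t-W$ are within $g$ of each other with probability $1-(1-2g)^k\ge ckg$. Condition on the walks up to time $t-W$, and suppose that this event holds.

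Let $\mathsf Q$ be the law under which the walks continue as usual, but rewards after round $t-W$ are drawn with the frozen means $\mu^{t-W}$. Under $\mathsf Q$, the chosen arms are independent of the later steps.

Whichever arm $i$ is chosen in round $t$, some other arm $j$ has $\mu_j^{t-W}\ge\mu_i^{t-W}-g$. Choose $z$ within $2g$ of $\mu_i^{t-W}$ with $[z-2g,z+g]\subseteq[\frac14,\frac34]$. The independent events $\mu_i^t\le z-g$ and $\mu_j^t\ge z$ each have probability at least an absolute constant. So $\mathsf Q(\Delta_{i^t}^t\ge g)\ge c_1$, where $c_1$ does not depend on $c_0$.

For the joint law of the walks, the history before round $t$ and the arm $i^t$, the chain rule gives
\[
\mathrm{KL}(\mathsf Q\,\|\,\PP)\le C\sum_{l=1}^{W-1}\rho^2l\le Cc_0^2 .
\]
For small $c_0$, Pinsker's inequality yields $\PP(\Delta_{i^t}^t\ge g)\ge c_1/2$. Removing the conditioning, $\E r^t\ge ckg^2\ge ck\rho$.

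For the upper bound, use the blocks of \textsc{Fair-Ratchet} with drift parameter $C\rho\sqrt L$, without pools and without the initial check. Let $\ell_1$ be the largest $\ell$ with $h_\ell\le1$. If $\ell_0>\ell_1$ the claimed bound is trivial. Otherwise give each epoch the shortlist $[k]$ without a test. In every other block, let the shortlist consist of the tested arms whose estimates are within $h_\ell$ of the largest.

By Lemma~\ref{lem:test}(a) and induction on the level, in every round of its block $J$ the shortlist contains the best arm, and all its arms have $\Delta_i^t\le2h_\ell$. The sum of their gaps is therefore at most $Y_J$, now defined as $2h_\ell$ times the number of arms with $0<\Delta_i^t\le2h_\ell$ in the first round of $J$. Conditioning on all other arms shows that each arm is counted with probability at most $4h_\ell$. Hence $\E Y_J\le8kh_\ell^2$, and the computation in \eqref{eq:refine} gives the bound. \qed

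\end{document}
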